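# Minimax Limits For Estimating A Circularly Symmetric Point Spread Function From Straight And Circular Line Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A circularly symmetric point spread function (psf) can be estimated from a picture of line edges. The distances at which the pixels sample the blurred edges depend, however, on how the test pattern lies on the pixel grid. We study the minimax risk when this placement is known but is the least favorable one. The edges are separated, the image is sampled at points with spacing $1/n$, and the noise is Gaussian. For bounded psfs with a fixed support radius, the mean squared error of the transfer function is $n^{-2L/(L+1)+o(1)}$ for almost every pattern of $L$ straight edges. No pattern with a bounded number of straight edges reaches the parametric rate $n^{-2}$, even if it is redesigned for each $n$. One circular edge misses this rate by a factor between $\sqrt{\log n}$ and $\log n$, while almost every pattern of three circles attains it in all placements. For straight edges, we also obtain rates for the mean integrated squared error of psfs with a square integrable gradient. The proofs use Gaussian primes, Ratner's measure classification theorem, and lattice point counts in thin annuli.

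**Key Words:** Abel transform; Camera calibration; Diophantine approximation; Image deblurring; Lattice points; Line edges; Minimax lower bounds; Test patterns.

## 1 Introduction

To remove blur from the pictures taken by a device, one usually has to measure the blur first. A standard way is to photograph a known pattern $f$. The recorded intensities are modeled by

$$Z(x)=h_r\otimes f(x)+\varepsilon(x),\qquad x\in n^{-1}\mathbb Z^2, \tag{1.1}$$

where $h_r$ is the *point spread function* (psf), $r$ is its radius, $\otimes$ denotes convolution, and $\varepsilon$ is noise. Restoration methods such as the Wiener filter then use the Fourier transform of the psf, called the *transfer function*.

Several patterns have been studied. Hall and Qiu (2007) use a rectangular block and obtain upper and lower bounds for the values of the psf on the grid. Delbracio *et al.* (2012) use a random binary pattern. Qiu (2008) uses line edges and assumes that the psf is circularly symmetric. This assumption lets edges of any direction or shape measure the same function of one variable. His theorem concerns a horizontal line and a differentiable psf, and his Section 2.3 extends the procedure to rotated lines, several lines, and curves.

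These extensions differ in how finely they sample the blurred edge. The pixels near a horizontal line lie at only $O(n)$ distinct distances from it, whereas other edges can produce order $n^2$ distances. Engineers exploit this by slanting the edge (e.g., Reichenbach *et al.* 1991, Burns 2000), and they know that some angles sample poorly (e.g., van den Bergh 2019). In statistics, rational approximation is known to govern the recovery of a line from a grid (Hall and Raimondo 1997) and boxcar deconvolution (Johnstone and Raimondo 2004). So it is expected that the slope of a single edge matters. We know of no earlier analysis of the next question: *can a pattern be designed so that no placement is bad?*

This paper answers that question for separated edges whose placement is known and whose end points are not observed. The table below gives the minimax mean squared error of the transfer function in the worst placement, for bounded, circularly symmetric psfs with $r$ fixed.

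| Pattern | Risk in the worst placement |
|---|---|
| One straight edge | of order $n^{-1}$ |
| Almost every pattern of $L$ straight edges | $n^{-2L/(L+1)+o(1)}$ |
| Best pattern of $L$ straight edges, for each $n$ | $O(n^{-2+1/L})$, but of larger order than $n^{-2}$ |
| One circle | between the orders $n^{-2}\sqrt{\log n}$ and $n^{-2}\log n$ |
| Almost every pattern of three circles | of order $n^{-2}$ |

Thus, for the transfer function, the smoothness condition in Qiu (2008) can be replaced by boundedness with no loss relative to a parametric model. Circles achieve this in every placement, and a bounded number of straight edges cannot.

Section 2 sets up the problem and defines an estimator. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 lists what remains open, and the proofs are in Appendices A–C.

## 2 Estimation of the psf from a test pattern

Section 2.1 defines the model and the risks. Section 2.2 gives the estimator used in our upper bounds for the transfer function.

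### 2.1 Patterns, placements and risks

Write $h_r(x)=r^{-2}h(x/r)$. Here $r\in[1/n,1]$ is known, and $h$ is a circularly symmetric probability density vanishing outside the unit disc. We write $h(s)$ for its value at radius $s$, and $H(\rho)=\int h(x)\cos(\rho x_1)\,dx$ for its transfer function. Fix $M\ge2$. Let $\mathcal H_0$ consist of such densities with $h\le M$, and $\mathcal H_1$ of those with $\|\nabla h\|_{L^2(\mathbb R^2)}\le M$.

A *pattern* is a finite collection of edges, each with an observation region.

- A *straight edge* is a segment of length $1+2r$. Its region is the $1\times 2r$ rectangle centered on it.
- A *circular edge* is a circle of radius $br$, with $b\ge2$. Its region is the annulus of points within distance $r$ of it.

The regions are disjoint, and no edge comes within distance $r$ of the region of another. The true image $f$ is $A$ times arc length on the edges, where the height $A\in[1,2]$ is unknown. We observe (1.1) at all pixels in the regions, with independent $N(0,\sigma^2)$ errors and $\sigma>0$ fixed. For one horizontal edge, this is the Gaussian case of model (2.1)–(2.2) of Qiu (2008).

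A *placement* is a rotation and translation of the whole pattern. For a given placement, known to the estimator, define

$$R_0=\inf_{\widehat H}\ \sup_{A,\ h\in\mathcal H_0}\ \sup_{\rho\ge0}E\big[\widehat H(\rho)-H(\rho)\big]^2,\qquad
R_1=\inf_{\widehat h}\ \sup_{A,\ h\in\mathcal H_1}E\|\widehat h-h\|_2^2 .$$

Let $R_0^*$ and $R_1^*$ be their suprema over all placements.

Positive constants $c,C$ may depend on $M$, $\sigma$ and the number of edges. For circles they may also depend on $r$ and the radii. They never depend on the placement. We assume $n\ge16$ and put $N=n^2r$.

### 2.2 An estimator of the transfer function

Consider one edge. Let $ry_k$ be the signed distance from it to the $k$th pixel of its region, and call $y_k\in[-1,1]$ a *design point*. After multiplication by $r$, the observations are $g(y_k)+r\varepsilon_k$, where

$$g(y)=2A\int_{|y|}^1\frac{h(s)\,s\,k_y(s)}{\sqrt{s^2-y^2}}\,ds. \tag{2.1}$$

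For a straight edge, $k_y=1$ and $g=A\,Ph$, where $Ph(y)=\int h(x_1,y)\,dx_1$ is the Abel transform. For a circle, the law of cosines gives $k_y(s)=2b[(2b+y)^2-s^2]^{-1/2}$, which is smooth in $(y,s^2)$.

The kernels $s(s^2-y^2)_+^{-1/2}$ at $y$ and $y'$ differ in $L^1[0,1]$ by at most $2|y^2-y'^2|^{1/2}$. Hence, for both kinds of edge,

$$|g(y)-g(y')|\le C|y-y'|^{1/2}\qquad\text{when }h\in\mathcal H_0. \tag{2.2}$$

There are also weights $w_\rho$, bounded uniformly in $\rho$ and $y$, such that

$$AH(\rho)=\int_{-1}^1g(y)w_\rho(y)\,dy. \tag{2.3}$$

For a straight edge, $w_\rho(y)=\cos\rho y$. For a circle, let $\mathsf H=J_0+iY_0$ be the Hankel function, and take

$$w_0(y)=\frac{b+y}{b},\qquad w_\rho(y)=\frac{b+y}{b}\,\operatorname{Re}\frac{\mathsf H(\rho(b+y))}{\mathsf H(\rho b)}\quad(\rho>0).$$

Indeed, $\psi(x)=\mathsf H(\rho|x|)$ solves the Helmholtz equation away from the origin. The mean value property gives $h\otimes\psi=H(\rho)\psi$ on $|x|=b$, and integrating over that circle gives (2.3). The weights are bounded because $|\mathsf H(t)|$ is continuous and positive, and has order $|\log t|$ at zero and $t^{-1/2}$ at infinity.

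Fix a small $\kappa\in(0,1/3]$. Call an interval $I$ *full* if it contains at least $\kappa N|I|$ design points, counted with multiplicity. Given a partition $\mathcal I$ of $[-1,1]$ into full intervals, let $\widehat g$ be the mean of the observations on each interval. Put $\widehat G(\rho)=\int\widehat g\,w_\rho$, let $\widehat A$ be $\widehat G(0)$ truncated to $[1,2]$, and define $\widehat H=\widehat G/\widehat A$.

By (2.2), the bias of $\widehat G(\rho)$ is at most $C\sum|I|^{3/2}$. Its variance is at most $C\sum|I|^2r^2/(\kappa N|I|)\le Cr/n^2$. Since $|\widehat H-H|\le|\widehat G-AH|+|\widehat A-A|$, we obtain

$$R_0\le C\Big[\frac r{n^2}+\Big(\sum_{I\in\mathcal I}|I|^{3/2}\Big)^2\Big]. \tag{2.4}$$

## 3 Statistical Properties

Identify $\mathbb Z^2$ with the Gaussian integers $\mathbb Z[i]$. For a direction $\theta$ and $T\ge1$, let

$$q(\theta,T)=\min\big\{|z|:\ z\in\mathbb Z[i]\setminus\{0\},\ |\operatorname{Im}(ze^{-i\theta})|\le1/T\big\}.$$

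This is the length of the shortest grid vector that is almost parallel to the edge. It is nondecreasing in $T$, and Minkowski's theorem gives $1\le q\le2T$. The first theorem reduces both risks to this quantity.

**Theorem 3.1** *Suppose that the placed pattern consists of $L$ straight edges with directions $\theta_1,\dots,\theta_L$. Let $\Delta(T)=[nr\max_jq(\theta_j,T)]^{-1}$ and $K=72L$. Then, for all $r\in[1/n,1]$,*

$$c\,\Delta(Kn)\le R_0\le C\,\Delta(n/8), \tag{3.1}$$

$$c\big[\sqrt r/n+\Delta(Kn)^2\big]\le R_1\le C\big[\sqrt r/n+\Delta(n/8)^2\big]. \tag{3.2}$$

A placement is therefore bad when all the edges are almost parallel to short grid vectors at once. Only one angle of rotation is available to arrange $L$ such coincidences. The next theorem shows that it suffices.

**Theorem 3.2** *Fix $L\ge1$, and let $r=r_n\in[1/n,1]$. For a pattern of $L$ straight edges with directions $\alpha=(\alpha_1,\dots,\alpha_L)$, put $Q^*(\alpha,T)=\min_\theta\max_jq(\theta+\alpha_j,T)$.*

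*(i) For Lebesgue almost every $\alpha$, we have $Q^*(\alpha,T)=T^{(L-1)/(L+1)+o(1)}$ as $T\to\infty$. Consequently,*
$$R_0^*=r^{-1}n^{-2L/(L+1)+o(1)}.$$

*(ii) We have $\sup_\alpha Q^*(\alpha,T)=o(T)$. Consequently, $rn^2R_0^*\to\infty$ for every sequence of patterns of $L$ straight edges.*

*(iii) If $T\ge16$ and the directions are $0$ and $5T^{-1-j/L}$ for $j=0,\dots,L-2$, then $Q^*(\alpha,T)>T^{1-1/L}/16$. With $T=n/8$, this pattern has $R_0^*\le Cr^{-1}n^{-2+1/L}$.*

In each part, the statement about $R_0^*$ follows from the one about $Q^*$ by (3.1). Parts (i) and (iii) show that, for $L\ge2$, a very narrow fan tuned to $n$ is better by a power of $n$ than edges in general position. By part (ii), no such tuning reaches the parametric rate. Circles behave differently.

**Theorem 3.3** *Let $r$, the number of edges and the radii of the circles be fixed. The following statements hold for all sufficiently large $n$.*

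*(i) Every pattern has $R_0\ge cn^{-2}$ in every placement.*

*(ii) A pattern consisting of one circle has $cn^{-2}\sqrt{\log n}\le R_0^*\le Cn^{-2}\log n$.*

*(iii) For Lebesgue almost every triple of centers, a pattern of three circles with these centers has $R_0^*\le Cn^{-2}$.*

*(iv) A pattern of two nested circles whose centers are $n^{-3/2}$ apart has $R_0^*\le Cn^{-2}$.*

The lower bounds do not come from frequencies too high to matter in deblurring. Except for the one in Theorem 3.3(ii), all lower bounds on $R_0$ hold already for the single number $H(1)$, and also for $A$. That exception uses a frequency of order $\log n$.

All upper bounds on $R_0$ hold for $E(\widehat A-A)^2$ too. In particular, the patterns in Theorem 3.3(iii) and (iv) estimate $A$ with root mean squared error $O(n^{-1})$ over $\mathcal H_0$. For comparison, Qiu (2008) states the almost sure rate $O(n^{-2/3}\log n)$ for a differentiable psf.

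## 4 Two Calibration Examples

### 4.1 A blur of fixed radius

Let $r$ be fixed, and consider one straight edge of fixed slope. By (3.1), $R_0$ has order $n^{-1}$ when the slope is rational, and $R_0=O(n^{-2})$ exactly when the slope is badly approximable. A pattern whose edges are at multiples of $45^\circ$ to one another has $R_0^*$ of order $n^{-1}$. It is thus no more robust than a single edge.

By (3.2), $R_1$ has order $n^{-1}$ for all directions. This is the rate expected from the loss of half a derivative in Abel inversion (cf., Donoho 1995). It shows that the integrated squared error rate $n^{-4/3}(\log n)^2$ stated in Qiu (2008) cannot hold in mean uniformly over $\mathcal H_1$.

### 4.2 A blur that is a few pixels wide

In the simulations of Qiu (2008), the blur radius $nr$ is between 5 and 40 pixels. If $nr$ is held fixed as $n$ grows, placement matters for smooth psfs as well. The best possible order of $R_1$ with straight edges is then $n^{-3/2}$, while a horizontal edge admits no uniformly consistent estimator.

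By (3.2) and Theorem 3.2(i), almost every pattern of $L$ straight edges has

$$R_1^*=n^{-\min\{3/2,\ 2(L-1)/(L+1)\}+o(1)}.$$

So seven edges in general position are necessary and sufficient for the exponent $3/2$ in every placement. The fan in Theorem 3.2(iii) attains the order $n^{-3/2}$ with four.

## 5 Concluding Remarks

For bounded, circularly symmetric psfs of fixed radius, suitable circles give the parametric rate for the transfer function in every placement, and a bounded number of straight edges does not. We have found the exact exponent for almost every pattern of straight edges.

The exponent of the *best* pattern of $L\ge2$ straight edges remains open, because Theorem 3.2(ii) gives no rate. The effective equidistribution theorem announced by Lindenstrauss *et al.* (2026) may be a route to one. The exact power of the logarithm for one circle is also open.

Our results are asymptotic. They assume point sampling, as in Qiu (2008), and exact knowledge of the edges. Pixel apertures and printing errors would need a separate analysis.

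## Appendix

## A Proof of Theorem 3.1

**Lemma A.1** *(a) For a straight edge with direction $\theta$, let $q=q(\theta,n/8)$. Every interval $I\subset[-1,1]$ with $|I|\ge8/(nrq)$ contains between $N|I|/3$ and $2N|I|$ design points.*

*(b) Cut $[1/2,3/4)$ into $m=\lceil K/\Delta(Kn)\rceil$ equal cells. At least half of them are empty, meaning that they contain no $|y_k|$ from any of the $L$ edges.*

*Proof.* We use pixel units, with coordinates along and across the edge.

(a) The box $[-q/2,q/2]\times[-8/n,8/n]$ contains no nonzero grid vector. By Minkowski's second theorem, its second successive minimum is at most $n/(4q)$. In the plane the minima are attained by a basis, so the grid has a basis in $[-n/8,n/8]\times[-2/q,2/q]$. Tile the plane by the corresponding parallelograms, centered at the grid points. An $n\times w$ rectangle then contains between $\frac34n(w-4/q)$ and $\frac54n(w+4/q)$ grid points. Take $w=nr|I|$.

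(b) Let $Q=\max_jq(\theta_j,Kn)$. Each edge has a grid vector $(v_1,v_2)$ with $1/2\le|v_1|\le Q$ and $|v_2|\le1/(Kn)$. For a pixel with coordinates $(x,nry)$, where $|x|\le n/2$, the determinant $v_1nry-v_2x$ lies in a fixed translate of $\mathbb Z$. So $y$ lies in a periodic family of intervals with length $1/(Knr|v_1|)$ and period $1/(nr|v_1|)$.

At most $6nr|v_1|$ of these intervals meet $[-1,1]$. After taking absolute values, each meets at most $2+4m/(Knr|v_1|)$ cells. One edge therefore occupies at most $12nrQ+24m/K\le36m/K=m/(2L)$ cells. ∎

**Two identities.** Let $u$ be circularly symmetric, let $p=Pu$, and let $\tilde p$ be the Fourier transform of $p$. The projection-slice and Plancherel theorems give

$$\|u\|_2^2=\frac1{4\pi}\int|\rho|\,|\tilde p|^2d\rho=c\iint\frac{[p(y)-p(y')]^2}{(y-y')^2}\,dy\,dy', \tag{A.1}$$

$$\|\nabla u\|_2^2=\frac1{4\pi}\int|\rho|^3|\tilde p|^2d\rho=c\iint\frac{[p'(y)-p'(y')]^2}{(y-y')^2}\,dy\,dy'. \tag{A.2}$$

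**Upper bounds.** Use only the edge that maximizes $q(\theta_j,n/8)$, and write $\Delta=\Delta(n/8)$. Both risks are bounded, so we may assume that $\Delta$ and $r/n^2$ are small. For (3.1), apply (2.4) to equal intervals of length between $8\Delta$ and $16\Delta$, and note that $r/n^2\le\Delta$.

For (3.2), use equal intervals whose length $\ell$ is between one and two times $\max\{24\Delta,(r/n^2)^{1/4}\}$. Let $\widehat g$ be the least squares line on each interval $I$. By Lemma A.1(a), each outer third of $I$ holds a fixed proportion of its design points. So the supremum on $I$ of a linear function is at most $C$ times its empirical root mean square.

Let $s_I^2$ be the double integral in (A.2) for $p=g$, restricted to $I\times I$. Then $\sum_Is_I^2\le C$. By the Cauchy–Schwarz inequality, $g$ differs from its chord on $I$ by at most $\ell s_I$. Since least squares is an orthogonal projection,

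$$E\|\widehat g-g\|_2^2\le C\sum_I\big(\ell^3s_I^2+r^2/N\big)\le C\ell^3 .$$

Choose $(\widehat A,\widehat h)$ from a countable dense subset of $[1,2]\times\mathcal H_1$ so as to minimize $\|\widehat A\,P\widehat h-\widehat g\|_2^2$ to within $\ell^3$. Then $u=\widehat A\widehat h-Ah$ satisfies $E\|Pu\|_2^2\le C\ell^3$. By (A.1), (A.2) and Hölder's inequality,

$$\|u\|_2^2\le C\|Pu\|_2^{4/3}\|\nabla u\|_2^{2/3},$$

so $E\|u\|_2^2\le C\ell^2$. As $|\widehat A-A|=|\int u|\le\sqrt\pi\|u\|_2$, we get $E\|\widehat h-h\|_2^2\le C\ell^2$.

**Perturbations.** Let $h_0(x)=(2/\pi)(1-|x|^2)_+$. It satisfies $h_0<1$ and $\|\nabla h_0\|_2<2$, and it is bounded below on $|x|\le3/4$. Since $\int x_1^2h_0=1/6$, its transfer function has $H_0(1)\ge11/12>\cos(1/2)$.

Cut $[1/2,3/4)$ into $m$ cells of length $\ell=1/(4m)$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$. For a set $\mathcal C$ of cells, put

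$$p_{\mathcal C}(y)=\sum_{I\in\mathcal C}\phi\Big(\frac{|y|-\min I}{\ell}\Big),\qquad
u_{\mathcal C}(s)=-\frac1\pi\int_s^\infty\frac{p_{\mathcal C}'(y)}{\sqrt{y^2-s^2}}\,dy. \tag{A.3}$$

By Abel's inversion formula, $Pu_{\mathcal C}=p_{\mathcal C}$. Also, $u_{\mathcal C}$ vanishes for $s\ge3/4$, and

$$\|u_{\mathcal C}\|_\infty\le C\ell^{-1/2},\qquad\|\nabla u_{\mathcal C}\|_2\le C\ell^{-3/2},\qquad\|u_{\mathcal C}-u_{\mathcal C'}\|_2^2\ge c\,|\mathcal C\triangle\mathcal C'|. \tag{A.4}$$

For the first bound, split the integral at $s+\ell$ and integrate the outer part by parts, using $y+s\ge1/2$ on the support of $p_{\mathcal C}$. For the second, (A.2) is at most $C\|p_{\mathcal C}'\|_2\|p_{\mathcal C}''\|_2$. For the third, restrict (A.1) to the squares $I\times I$. Below, $c_0>0$ is a constant small enough for (A.4) to make all perturbed parameters admissible.

**Lower bounds.** Take $m$ as in Lemma A.1(b), so that $\ell$ has the order of $\Delta(Kn)$. Let $\mathcal C$ be the set of empty cells.

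For (3.1), take $\phi\ge0$. Define a height $A_1$ and a density $h_1$ by $A_1h_1=h_0+c_0\ell^{1/2}u_{\mathcal C}$. The pairs $(1,h_0)$ and $(A_1,h_1)$ give the same distribution of the data. However, $A_1-1=c_0\ell^{1/2}\int p_{\mathcal C}\ge c\ell^{1/2}$, and

$$A_1[H_0(1)-H_1(1)]\ge(A_1-1)\,[11/12-\cos(1/2)].$$

Hence $R_0\ge c\ell$.

For (3.2), take $\int\phi=0$, $A=1$ and $h_{\mathcal C}=h_0+c_0\ell^{3/2}u_{\mathcal C}$. Again, $h_{\mathcal C}$ and $h_0$ give the same distribution, so (A.4) yields $R_1\ge c\ell^3m\ge c\ell^2$.

Finally, take instead $m=\lceil(n^2/r)^{1/4}\rceil$. There are at most $CN$ design points, so at least half of the cells contain at most $CN\ell$ of the $|y_k|$. Let $\mathcal C$ range over all subsets of these cells. Changing one cell costs Kullback–Leibler divergence at most $Cc_0^2\ell^3\cdot N\ell/r^2\le Cc_0^2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) and (A.4) give $R_1\ge c\ell^3m\ge c\sqrt r/n$. ∎

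## B Proof of Theorem 3.2

The case $L=1$ is immediate, since $Q^*=1$. Let $L\ge2$ and $\gamma=(L-1)/(L+1)$. Angles lie in $\mathbb R/2\pi\mathbb Z$, which carries the uniform probability measure. A vector $z$ attaining $q(\theta,T)$ is primitive, and after a change of sign it satisfies

$$|\arg z-\theta|\le2/(T|z|). \tag{B.1}$$

We also use the fact that distinct primitive vectors $z,z'$ make an angle of at least $1/(|z||z'|)$.

### B.1 Proof of part (i)

The main step combines a mean value bound for a long factor with a pointwise bound for a short one. This is a standard device in analytic number theory; see Bourgain (2016) for a related argument on generic quadratic forms. The pointwise bound is the following lemma, which is of a classical type.

**Lemma B.1** *For each $B>0$, there is $\delta>0$ such that*
$$\sum_{w\in\mathbb Z[i],\ 0<|w|\le W}e^{im\arg w}=O(W^{2-\delta}),$$
*uniformly over integers $m$ with $0<|m|\le W^B$.*

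*Proof.* If $|m|\le W^{1/2}$, compare the sum with the integral over the disc, which is zero. The error is $O(|m|W)$.

Otherwise, choose an integer $k$ with $W^{-3/2}<|m|W^{-k}\le W^{-1/2}$, so that $2\le k\le B+2$. Along a horizontal row, the $k$th derivative of the phase has modulus $(k-1)!\,|m|\,|w|^{-k}|\sin(k\arg w)|$. For a small $\tau>0$, discard the $O(W^{2-\tau})$ points with $|w|<W^{1-\tau}$ or $|\sin(k\arg w)|<W^{-\tau}$. What remains of each row is a bounded number of intervals. On these, the modulus is between $c|m|W^{-k-\tau}$ and $C|m|W^{-k+k\tau}$.

We now use van der Corput's test (Titchmarsh 1986, Theorems 5.9, 5.11 and 5.13). If this modulus lies in $[\lambda,\Lambda\lambda]$ on an interval of length at most $W$, and $D=2^{k-1}$, then the exponential sum over the interval is

$$O\big(1+\Lambda^{2/D}W\lambda^{1/(2D-2)}+W^{1-2/D}\lambda^{-1/(2D-2)}\big).$$

Since $2/D>3/(4D-4)$, this saves a fixed power of $W$ when $\tau$ is small. Sum over the rows. ∎

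**Lower bound for $Q^*$.** Suppose that $Q^*(\alpha,T)\le Q$, with vectors $z_1,\dots,z_L$ as in (B.1), and let $z_k$ be the shortest. Then each $\alpha_j-\alpha_k$ is within $4/(T|z_j|)$ of $\arg z_j-\arg z_k$. Summing over the vectors, the set of such $\alpha$ has measure at most $CQ^2(Q/T)^{L-1}$.

For $Q=T^{\gamma-\epsilon}$, this is summable over $T=2,4,8,\dots$. The Borel–Cantelli lemma and monotonicity in $T$ give $Q^*\ge T^{\gamma-o(1)}$ almost everywhere.

**Upper bound for $Q^*$.** Fix $\epsilon\in(0,1/2)$; constants here may depend on $\epsilon$. Put

$$W=T^\epsilon,\qquad X=(TW)^\gamma,\qquad\eta=(TXW)^{-1}.$$

Then $X^{2L}\eta^{L-1}=1$ and $\eta\ge T^{-3}$. Since $\gamma\ge1/3$, we also have $\eta X^4\ge1$.

Let $\mathcal Z$ be the set of Gaussian integers $z$ such that $0<\arg z<\pi/4$ and $|z|^2$ is a prime not exceeding $X^2$. There is one for each such prime congruent to 1 modulo 4, so $|\mathcal Z|\ge cX^2/\log X$.

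Let $\nu$ be the law of $\arg z$ for $z$ uniform in $\mathcal Z$. Let $\nu'$ be the law of $\arg w$ for $w$ uniform among the Gaussian integers with $0<|w|\le W$. Let $\varphi$ be the uniform density on $[-\eta,\eta]$. Define

$$\beta=(\nu*\varphi)*(\nu'*\varphi),\qquad\Psi(\alpha)=\int\prod_{j=1}^L\beta(\theta+\alpha_j)\,d\theta .$$

If $\Psi(\alpha)>0$, then for some $\theta$, each $\theta+\alpha_j$ is within $2\eta$ of the argument of a product $zw$. This implies $Q^*(\alpha,T/2)\le XW$.

The mean of $\Psi$ is 1. All nonconstant Fourier coefficients of $\nu'*\varphi$ are $O(T^{-\delta})$ for some $\delta>0$. For frequencies $|m|\le T^4$ this follows from Lemma B.1, and for larger ones from the bound $1/(\eta|m|)$ for the coefficients of $\varphi$. Writing a tilde for Fourier coefficients, Parseval's identity gives

$$\operatorname{Var}\Psi=\sum_{\substack{m_1+\dots+m_L=0\\ (m_1,\dots,m_L)\ne0}}\ \prod_j|\tilde\beta(m_j)|^2\le CT^{-2\delta}\int\psi^L,$$

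where

$$\psi(t)=|\mathcal Z|^{-2}\sum_{z,z'\in\mathcal Z}(\varphi*\varphi)\big(t-\arg(z\bar z')\big)$$

is the autocorrelation of $\nu*\varphi$.

For $z\ne z'$, the product $z\bar z'$ has squarefree norm and is therefore primitive. By unique factorization, it determines the pair $(z,z')$. The arguments of these products are thus $X^{-4}$-separated, and

$$\psi(t)\le\frac{C}{\eta|\mathcal Z|}\mathbf 1_{\{|t|\le2\eta\}}+\frac{C(1+\eta X^4)}{\eta|\mathcal Z|^2}.$$

The relations between $X$ and $\eta$ now give $\int\psi^L\le C(\log T)^{2L}$. By Chebyshev's inequality, the set $\{\Psi=0\}$ has measure $O(T^{-2\delta}(\log T)^{2L})$, which is summable over $T=2,4,8,\dots$. Hence $Q^*=O(T^{\gamma+2\epsilon})$ almost everywhere. Let $\epsilon\to0$ along a sequence. ∎

### B.2 Proof of part (ii)

Let $G=SL_2(\mathbb R)$, and let $\mathcal X=G/SL_2(\mathbb Z)$ be the space of plane lattices of covolume one, with its Haar probability measure. Let $k_\theta$ be rotation by $-\theta$, and put

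$$d_T=\begin{pmatrix}1/T&0\\0&T\end{pmatrix},\qquad u_s=\begin{pmatrix}1&0\\-s&1\end{pmatrix}.$$

We use the classical ergodicity of the flow $u_s$ for Haar measure, and the following two theorems.

1. For uniform $\theta$, the law of $d_Tk_\theta\mathbb Z^2$ converges to Haar measure as $T\to\infty$ (Eskin and McMullen 1993).
2. A probability measure on $\mathcal X^L$ that is invariant and ergodic under $(u_s,\dots,u_s)$ is the $F$-invariant probability measure on a closed orbit of some closed connected subgroup $F\subset G^L$ (Ratner 1991).

Marklof and Strömbergsson (2014) apply Ratner's theory to fixed families of lattices. Here the family may change with $T$, so all possible limits have to be considered.

Fix $\epsilon\in(0,1)$. Let $O\subset\mathcal X$ be the open set of lattices having a nonzero vector shorter than $\epsilon$. Its complement is compact, by Mahler's criterion. If $d_Tk_\theta\mathbb Z^2\in O$, then $q(\theta,T)\le\epsilon T$.

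Suppose that $Q^*(\alpha,T)>\epsilon T$ along a sequence of pairs $(\alpha,T)$ with $T\to\infty$. For uniform $\theta$, the law of $(d_Tk_{\theta+\alpha_j}\mathbb Z^2)_{j\le L}$ then gives no mass to $O^L$. By the first theorem, a subsequence converges to a probability measure $\mu$ with Haar marginals, and $\mu(O^L)=0$.

Each of these laws is invariant under the diagonal action of $d_Tk_{s/T^2}d_T^{-1}$, which tends to $u_s$. So $\mu$ is invariant under $(u_s,\dots,u_s)$. Since Haar measure is ergodic, almost every ergodic component of $\mu$ also has Haar marginals and gives no mass to $O^L$. Fix one such component. By the second theorem, its support is an orbit $Fx$. It suffices to show that $Fx$ meets $O^L$.

The Lie algebra of $F$ maps onto each factor $\mathfrak{sl}_2(\mathbb R)$, since otherwise a marginal would be singular. That factor is simple, and its automorphisms are conjugations by $GL_2(\mathbb R)$. By Goursat's lemma, there are therefore a partition of $\{1,\dots,L\}$ into blocks $B$ and matrices $c_j\in GL_2(\mathbb R)$ such that

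$$F=\prod_BF_B,\qquad F_B=\{(c_jgc_j^{-1})_{j\in B}:\ g\in G\}.$$

The orbit of $x_B=(x_j)_{j\in B}$ carries an $F_B$-invariant probability measure, so the stabilizer of $x_B$ is a discrete subgroup of finite covolume in $F_B$. Its image in one coordinate has finite covolume in $G$ and lies in a conjugate of $SL_2(\mathbb Z)$. The image has finite index there, so it contains a nontrivial unipotent matrix.

Thus $x_B$ is fixed by some $v\in F_B$ whose coordinates are all nontrivial and unipotent. There are elements $e\in F_B$ with $eve^{-1}$ arbitrarily close to the identity. Each coordinate of $ex_B$ is then fixed by a nontrivial element close to the identity. This is impossible on the compact set $\mathcal X\setminus O$, so all these coordinates lie in $O$. Doing this in every block gives a point of $Fx\cap O^L$, a contradiction. ∎

### B.3 Proof of part (iii)

Put $Q=T^{1-1/L}/16$. Suppose that, in some rotation, every edge has a primitive vector of length at most $Q$ satisfying (B.1). Let $z$ belong to the edge with direction $0$. Choose $j\le L-2$ with $T^{j/L}\le|z|<T^{(j+1)/L}$, and let $z'$ belong to the edge with direction $a=5T^{-1-j/L}$. Then

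$$5/T\le a|z|<5/(16Q).$$

If $z'=z$, then (B.1) gives $a|z|\le4/T$, a contradiction. If $z'\ne z$, then the lower bound for the angle between them gives

$$1\le a|z||z'|+2(|z|+|z'|)/T\le5/16+1/4,$$

which is also a contradiction. ∎

## C Proof of Theorem 3.3

### C.1 Lattice points in thin annuli

Let $a\in\mathbb R^2$ be the center of a circle, in pixel units. Define

$$s_a(m)=\sum_{k\in\mathbb Z^2,\ |k|^2=m}e^{2\pi ik\cdot a},\qquad V(S)=\sum_{1\le m\le S^2}s_a(m)^2,$$

$$D(a,S)=\sup_{p\in\mathbb Z^2,\ q\in\mathbb N}\frac1{q\,(1+S|2a-p/q|)}\le1.$$

The sums $s_a(m)$ are real. Bleher and Dyson (1994) study the growth of $V$ for fixed $a$. We need a bound that is uniform in $a$.

**Lemma C.1** *For $S\ge2$, we have $V(S)\le CS^2[1+D(a,S)\log S]$.*

*Proof.* Up to a constant factor, $V(S)$ is at most

$$\sum_{m\ge0}s_a(m)^2e^{-4\pi m/S^2}=\sum_{|k|=|l|}e^{2\pi ia\cdot(k-l)}e^{-\pi(|k-l|^2+|k+l|^2)/S^2}.$$

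The terms with $k=l$ contribute $O(S^2)$. In the others, write $k-l=jv$ and $k+l=j'v^\perp$, where $v$ is primitive and taken up to sign, and $j\ne0$. For given $v$, the only further restriction is on the parities of $j$ and $j'$.

Vectors with $|v|>S$ contribute $O(S^2)$. For $|v|\le S$, adding the terms with $j=0$ costs $O(S/|v|)$ each, or $O(S^2)$ in total. In each parity class, the sum over $j'$ is $O(S/|v|)$, and we evaluate the sum over $j$ by Poisson summation. Writing $\|\cdot\|$ for the distance to the nearest integer, we obtain

$$V(S)\le CS^2\Big[1+\sum_{v\text{ primitive},\ |v|\le S}|v|^{-2}\exp\big(-cS^2\|2a\cdot v\|^2/|v|^2\big)\Big]. \tag{C.1}$$

We claim that, for $U,\lambda\ge1$, the number of primitive $v$ with $|v|\le U$ and $\|2a\cdot v\|\le\lambda U/S$ is at most

$$C\big[1+\lambda U^3/S+\lambda U^2D(a,S)\big]. \tag{C.2}$$

We use Blichfeldt's bound: if the lattice points of a centrally symmetric convex set span $\mathbb R^d$, their number is at most $(d+1)!$ times its volume divided by the covolume. Consider the points $(v,t)\in\mathbb Z^3$ with $|v|\le U$ and $|2a\cdot v-t|\le\lambda U/S$. There are three cases.

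- If the vectors $v$ are collinear, at most two of them are primitive.
- If the points span $\mathbb R^3$, their number is $O(\lambda U^3/S)$.
- Otherwise, they span a plane $qt=p\cdot v$ with $q\ge1$ and $\gcd(p_1,p_2,q)=1$. The vectors $v$ then span $\mathbb R^2$ and lie in a sublattice of index $q$. They also satisfy $|v|\le U$ and $|(2a-p/q)\cdot v|\le\lambda U/S$. This set has area at most $C\lambda U^2/(1+S|2a-p/q|)$.

This proves (C.2). Now group the terms of (C.1) by $U/2<|v|\le U$, for $U=1,2,4,\dots$ up to $2S$, and by the integer part of $S\|2a\cdot v\|/U$. Summing (C.2) over the groups proves the lemma. ∎

Call the center $a$ *good* if $D(a,n/\log^3n)\le1/\log n$. If it is not good, then

$$|2a-p/q|\le(\log n)^4/n\quad\text{for some }p\in\mathbb Z^2\text{ and }1\le q\le\log n. \tag{C.3}$$

Put $\omega(S)=1$ if $a$ is good and $S\ge n/\log^2n$, and $\omega(S)=\log n$ otherwise. The next lemma bounds gaps through a variance, in the spirit of Hooley (1971).

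**Lemma C.2** *Cut $[-1,1]$ into equal intervals of length $\ell$, and put $S=4/(nr\ell)$. Let $\kappa$ be sufficiently small. If $S<1$, every interval is full. If $1\le S\le n$, the intervals that are not full have total length at most $C\omega(S)S/n$.*

*Proof.* The radii $t=nr(b+y)$ fill an interval $J$ whose length and end points have order $n$. If $S<1$, each interval corresponds to an annulus more than four pixels wide, and comparison with its area shows that it is full.

Let $1\le S\le n$. Fix a smooth, circularly symmetric density $\chi$ supported in the open unit disc. Let $\Phi(t)$ be the mean of $\sum_{k\in\mathbb Z^2}S^2\chi(S(x-k))$ over the circle $|x-a|=t$. Only points $k$ within distance $1/S$ of that circle contribute, and each contributes at most $CS/n$. For small $\kappa$, it follows that $\Phi<1/2$ on the middle half of every interval that is not full. By Chebyshev's inequality, it suffices to prove that

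$$\frac1{|J|}\int_J(\Phi-1)^2\,dt\le C\omega(S)S/n. \tag{C.4}$$

Let $\tilde\chi$ be the transfer function of $\chi$, which decays rapidly. Poisson summation gives

$$\Phi(t)-1=\sum_{m\ge1}s_a(m)\,\tilde\chi(2\pi\sqrt m/S)\,J_0(2\pi\sqrt m\,t).$$

Insert $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$. The remainders add up to $O(S^{1/2}n^{-3/2})$. For the main terms, use the inequality of Montgomery and Vaughan (1974),

$$\int_J\Big|\sum_m c_me^{i\lambda_mt}\Big|^2dt\le\sum_m|c_m|^2\big(|J|+3\pi/\delta_m\big),\qquad\delta_m=\min_{m'\ne m}|\lambda_m-\lambda_{m'}|.$$

Here $\lambda_m=2\pi\sqrt m$, so $\delta_m\ge c/\sqrt m$. The left side of (C.4) is therefore at most

$$\frac Cn\sum_{U=2,4,8,\dots}\frac{V(U)}{U}\Big(1+\frac US\Big)^{-4}+\frac{CS}{n^3}.$$

The bound $V(U)\le CU^2\log U$ gives (C.4) with $\omega=\log n$.

Suppose now that $a$ is good and $S\ge n/\log^2n$. The terms with $U<n/\log^3n$ add up to $O(n/\log^2n)=O(S)$. For larger $U$, Lemma C.1 and the monotonicity of $D$ give $V(U)\le CU^2(1+\log U/\log n)$. These terms also add up to $O(S)$. ∎

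### C.2 Upper bounds

Start from $[-1,1]$, which is full for large $n$, and bisect an interval whenever both halves are full. The process stops because every full interval contains a design point. Each interval of the resulting partition $\mathcal I$ is full and has a half that is not.

Intervals shorter than $8/(n^2r)$ contribute $O(1/n)$ to $\sum|I|^{3/2}$. For the others, apply Lemma C.2 to their halves, and put $x=n/S$. This gives

$$\sum_{I\in\mathcal I}|I|^{3/2}\le\frac Cn\Big[1+\sum_xx^{1/2}\min\{1,\omega(n/x)/x\}\Big],$$

where $x\ge1$ runs through a geometric progression with ratio 2. The bracket is always $O(\sqrt{\log n})$. For a good center, it is at most

$$1+\sum_xx^{-1/2}+\log n\sum_{x>\log^2n}x^{-1/2}=O(1).$$

By (2.4), this proves the upper bound in (ii). It also reduces (iii) and (iv) to showing that, in every placement, at least one center is good.

In (iv), the centers are $n^{-1/2}$ pixels apart. If both satisfied (C.3), the two rational points would be at distance $(2+o(1))n^{-1/2}$. But their distance is either zero or at least $1/\log^2n$.

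In (iii), let the centers in the pattern be $c_1,c_2,c_3\in\mathbb C$. It suffices to consider $\zeta=(c_2-c_1,c_3-c_1)$ in a bounded subset of $\mathbb C^2$. If (C.3) holds for all three centers in some placement, then

$$\zeta=e^{-i\theta}v/(2nq)+O(n^{-2}\log^4n)$$

for some $\theta$, some integer $1\le q\le\log^3n$, and some $v\in\mathbb Z[i]^2$ with $|v|\le Cnq$. There are $O(n^4\log^{15}n)$ choices of $(q,v)$. Each confines $\zeta$ to a tube around a circle in $\mathbb R^4$, of volume $O(n^{-6}\log^{12}n)$. The total volume is $O(n^{-2}\log^{27}n)$, which is summable over $n$. The Borel–Cantelli lemma completes the proof of (iii).

### C.3 Lower bounds

For (i), fix $h_*\in\mathcal H_0$ with $H_*(1)\ne H_0(1)$, and compare $h_0$ with $h_0+(h_*-h_0)/n$. The means differ by $O(1/n)$ at $O(n^2)$ pixels, so the Kullback–Leibler divergence is bounded. The two-point bound (Tsybakov 2009, Theorem 2.2) gives $R_0\ge cn^{-2}$. For $A$, compare the heights $1$ and $1+1/n$.

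For (ii), place the center at a pixel. By Landau's theorem, only $O(x/\sqrt{\log x})$ integers up to $x$ are sums of two squares. So there are $O(n^2/\sqrt{\log n})$ distinct design points. We can therefore cut $[1/2,3/4)$ into $m$ cells, with length $\ell$ of order $n^{-2}\sqrt{\log n}$, such that at most $m/100$ cells contain some $|y_k|$.

Choose $\rho$ of order $\log n$ such that $\pi/\rho$ is a multiple of $\ell$. Let $\mathcal C$ consist of the empty cells $I$ on which $\cos\rho y\ge1/2$ and for which $I+\pi/\rho$ is also an empty cell. Let $\mathcal C'$ consist of these translates. For large $n$, we have $|\mathcal C|\ge m/4$. With $\phi\ge0$ in (A.3), put

$$p=p_{\mathcal C}-p_{\mathcal C'},\qquad u=u_{\mathcal C}-u_{\mathcal C'},\qquad h_1=h_0+c_0\ell^{1/2}u.$$

Then $h_1\in\mathcal H_0$ and $H_1(\rho)-H_0(\rho)\ge c\ell^{1/2}$.

It remains to bound the change in the data, with $A=1$. The function $p$ is bounded, and its integral over any interval is $O(1/\rho)$. By (A.3),

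$$\int_s^1u(t)\,t\,dt=\frac1\pi\int_s^1p(y)\frac{y}{\sqrt{y^2-s^2}}\,dy=O(\rho^{-1/2}), \tag{C.5}$$

uniformly in $s$. To see the last bound, split the integral at $s+1/\rho$ and integrate the outer part by parts. The weight is monotone and is at most $(y-s)^{-1/2}$.

By (2.1), the profile produced by $u$ is

$$k_y(|y|)\,p(y)+2\int_{|y|}^1u(s)\,s\,\frac{k_y(s)-k_y(|y|)}{\sqrt{s^2-y^2}}\,ds.$$

The first term vanishes at all design points. The fraction equals $\sqrt{s^2-y^2}$ times a smooth function, so it is bounded and has bounded variation in $s$, uniformly in $y$. By (C.5), the second term is $O(\rho^{-1/2})$.

The divergence between the data under $h_0$ and $h_1$ is thus $O(n^2\ell/\rho)=o(1)$. The two-point bound gives $R_0\ge c\ell\ge cn^{-2}\sqrt{\log n}$. ∎
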